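# Uniform Convergence Rates for a Piecewise Smooth Density with Unknown Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boundary correction restores the usual uniform convergence rate for a piecewise smooth density when the points where the pieces meet are known. This paper finds minimax uniform rates when they are unknown. On a ball in $\mathbb R^d$, let the density switch among $M$ functions of known Hölder smoothness $\beta$, whose derivatives of order less than $k<\beta$ agree where a switch occurs. The error is measured on a smaller concentric ball. For $M=2$ and $k\ge1$, with no condition on the switching set, the rate is $(\log n/n)^{s/(2s+d)}$ with $s=\min(\beta,2k)$, although the density may have only $k$ bounded derivatives. The usual rate therefore survives if and only if $\beta\le2k$. For $k=1$, I find the rate for every $M\ge2$. If $d\ge2$, $k\ge1$ and two pieces meet along a hypersurface of smoothness $\gamma>1$ with $\gamma\ge\beta/2-k+1$, the usual rate survives if and only if $\beta\le2kd\gamma/(\gamma+d-1)$. For jumps across a smooth hypersurface in dimension $d\ge2$, I find the exact order of the error at each distance from the jump.

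**Keywords:** Density estimation, boundary effects, uniform convergence, unknown kinks, minimax rate.

**JEL Classification:** C13, C14

## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be a random sample from a density $f$. If $f$ has Hölder smoothness $\beta$, the best uniform rate of convergence is

$$(\log n/n)^{\beta/(2\beta+d)} \tag{1.1}$$

(Stone, 1983). A kernel estimator loses this rate near a point where $f$ or one of its derivatives jumps. The standard remedy treats that point as a boundary and corrects the estimator on each side (Schuster, 1985; Cline and Hart, 1991). For $d=1$ and $\beta=2$, Li (2015) proves that the correction of Zhang, Karunamuni, and Jones (1999) recovers (1.1) on any given interval of smoothness. Bertin and Klutchnikoff (2026) treat pointwise estimation on complicated known domains. These methods must be told where the singularities are. I ask what uniform rate is possible without that information.

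Work on unknown singularities has mostly addressed other questions. One is the estimation of their location (Korostelev and Tsybakov, 1993; Raimondo, 1998). Another is integrated loss (Duval and Schmisser, 2024). Spokoiny (1998) studies the pointwise error near a jump in one dimension. Under uniform loss, one can always ignore the piecewise structure. If the $k$th derivative is the first to jump, this gives (1.1) with $k$ in place of $\beta$.

That rate can be improved by a power of $n$. Suppose that $f$ switches among $M$ smooth branches, and measure the error on a compact set inside the region where this holds. I show that the minimax uniform rate is $(\log n/n)^{1/(2+\kappa)}$, with $\kappa$ as follows.

| Branches and order | Singular set | $\kappa$ |
|---|---|---|
| $M=2$, $1\le k<\beta$ | arbitrary | $d/\min(\beta,2k)$ |
| $M\ge2$, $k=1<\beta$ | arbitrary | $j+(d-j)/\min(\beta,2)$, where $j=\min(d,M-2)$ |
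| $M=2$, $1\le k<\beta$, $d\ge2$ | hypersurface of smoothness $\gamma>1$, with $\gamma\ge\beta/2-k+1$ | $\max\{d/\beta,\ (\gamma+d-1)/(2k\gamma)\}$ |

With two branches, the usable smoothness doubles from $k$ to $2k$. In particular, unknown separated kinks cost nothing in Li's setting. For $k=1$, each further branch removes the gain in one direction. When $f$ itself may jump, uniform consistency fails, and Theorem 4 describes the resulting boundary layer.

The closest precedent that I know is in noise-free interpolation. Aràndiga, Cohen, Donat, and Dyn (2005) show that a univariate function with an isolated kink can be recovered from grid values to second order, and in the worst case to no higher order. See also Plaskota and Wasilkowski (2009). Their example of two branches that cross twice is the idea behind my two-branch lower bounds. The estimator belongs to the minimum distance family of Yatracos (1985), and Maillard (2025) develops a related method for uniform loss. The new ingredients are the deterministic inequalities in Lemmas 2–5.

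Section 2 defines the estimator and states the results. Section 3 concludes. The proofs are in the Appendix.

## 2 A minimum distance estimator and its uniform convergence

Let $\mathbb U$ be the open ball of radius 2 and $\mathbb X$ the closed ball of radius 1, both centered at the origin. Other compact regions can be covered by finitely many rescaled copies of $\mathbb X$, so $M$ only counts branches locally.

Put $m=\lceil\beta\rceil-1$. Let $\|F\|_\beta$ be the largest of the suprema of $|\partial^\nu F|$ for $|\nu|\le m$ and the $(\beta-m)$-Hölder constants of $\partial^\nu F$ for $|\nu|=m$, all taken on $\mathbb U$. Fix $L\ge3$ and an integer $k$ with $0\le k<\beta$.

**Assumption A.** *$X_1,\dots,X_n$ are independent with common density $f$ on $\mathbb R^d$.*

**Assumption B.** *There are a Borel partition $A_1,\dots,A_M$ of $\mathbb U$ and functions $F_i$ with $\|F_i\|_\beta\le L$ such that $f=F_i$ on $A_i$. For $i\ne i'$ and $|\nu|<k$, one has $\partial^\nu F_i=\partial^\nu F_{i'}$ on $\overline{A_i}\cap\overline{A_{i'}}\cap\mathbb U$.*

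The union of these intersections is the singular set $\Gamma$. Some $A_i$ may be empty, and nothing is assumed outside $\mathbb U$. For $k=1$, the matching condition just says that $f$ is continuous on $\mathbb U$, as for $f=\max_iF_i$. For $k=0$, jumps are allowed. The next assumption is used only in Section 2.2.

**Assumption C.** *$M=2$ and $A_1=\{\psi\ge0\}$, where $\|\psi\|_\gamma\le L$ for a given $\gamma>1$, and $|\nabla\psi|\ge1/L$ on $\{\psi=0\}$.*

Let $\mathcal F(M,k)$ be the class of densities satisfying Assumption B, and $\mathcal G(k,\gamma)$ the class satisfying Assumptions B and C. For either class $\mathcal F$, define

$$R_n(\mathcal F)=\inf_{T}\sup_{f\in\mathcal F}E\sup_{z\in\mathbb X}|T(z)-f(z)|,$$

where the infimum is over all estimators. Constants in $\lesssim$ and $\asymp$ depend only on $d,\beta,L,M,k,\gamma$, and $n$ is taken sufficiently large. Write $\varepsilon_n=\sqrt{\log n/n}$, and $|S|$ for Lebesgue measure.

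A *slab* is a set of the form

$$\{(x,y):x\in R,\ |y-p(x)|\le\eta\}$$

in some orthonormal coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Here $R$ is a rectangular box and $p$ is a polynomial of degree less than $\gamma$. Without Assumption C, take $p$ constant. Let $\mathcal S$ be the family of slabs in $\mathbb U$ with positive volume. It contains boxes of every orientation.

Fix a countable subfamily $\mathcal S_0$ that is dense for the measure of the symmetric difference. With $P_n$ the empirical distribution, put

$$\Delta_n(g)=\sup_{S\in\mathcal S_0}\Big|P_n(S)^{1/2}-\Big(\int_Sg\Big)^{1/2}\Big|. \tag{2.1}$$

The estimator $\hat f$ is the first member of a fixed $L^1$-dense sequence in $\mathcal F$ that minimizes (2.1) to within $1/n$. It uses the parameters of the class, but not $\Gamma$. Define

$$\|D\|_{\mathcal S}=\sup_{S\in\mathcal S}|S|^{-1/2}\Big|\int_SD\Big|.$$

**Lemma 1.** *Under Assumption A, for every $f\in\mathcal F$, $\|\hat f-f\|_{\mathcal S}\lesssim\varepsilon_n$ with probability at least $1-1/n$.*

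*Proof.* See Appendix A.2. □

It remains to determine how far apart two members of the class can be when their integrals over all slabs are close.

### 2.1 Arbitrary singular sets

**Lemma 2.** *Let $k\ge1$ and $s=\min(\beta,2k)$. If $f,\tilde f\in\mathcal F(2,k)$ and $\|f-\tilde f\|_{\mathcal S}\le\varepsilon$, then $\sup_{\mathbb X}|f-\tilde f|\lesssim\varepsilon^{2s/(2s+d)}$.*

*Proof.* See Appendix A.3. □

**Theorem 1.** *Let $d\ge1$, $1\le k<\beta$ and $s=\min(\beta,2k)$. Under Assumption A,*

$$R_n(\mathcal F(2,k))\asymp(\log n/n)^{s/(2s+d)},$$

*and $\hat f$ attains this rate. For $d=1$, the minimax risk is at least of order $n^{-2k/(4k+1)}$ even when $\Gamma$ is known to be a single point.*

*Proof.* See Appendix A.4. □

Thus (1.1) is attainable exactly when $\beta\le2k$. The set $\Gamma$ may have corners, cusps or infinitely many components, and the jump in the $k$th derivative may be arbitrarily small.

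For more branches I use a maximum principle. A *max-min combination* of functions $l_i$ is a maximum of minima of subfamilies of the $l_i$.

**Lemma 3.** *Let $q\ge2$. Let each of $u$ and $\tilde u$ be a max-min combination of $q+1$ affine functions on $\mathbb R^q$; the two families may differ. For an absolute constant $C_*$,*

$$|u(0)-\tilde u(0)|\le C_*\max_{1/8\le|z|\le1/2}|u(z)-\tilde u(z)|.$$

*Proof.* See Appendix A.5. □

The constant does not depend on the slopes. The statement fails with $q+2$ affine functions, which can form a narrow pyramid on a flat base.

**Lemma 4.** *Let $\beta>1$ and $M\ge2$, and put*

$$j=\min(d,M-2),\qquad\kappa=j+\frac{d-j}{\min(\beta,2)}. \tag{2.2}$$

*If $f,\tilde f\in\mathcal F(M,1)$ and $\|f-\tilde f\|_{\mathcal S}\le\varepsilon$, then $\sup_{\mathbb X}|f-\tilde f|\lesssim\varepsilon^{2/(2+\kappa)}$.*

*Proof.* See Appendix A.6. □

**Theorem 2.** *Let $d\ge1$, $\beta>1$ and $M\ge2$. Under Assumption A, with $\kappa$ as in (2.2),*

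$$R_n(\mathcal F(M,1))\asymp(\log n/n)^{1/(2+\kappa)},$$

*and $\hat f$ attains this rate.*

*Proof.* See Appendix A.7. □

For example, take $d=\beta=2$. The exponent is $1/3$ with two branches, $2/7$ with three, and $1/4$ with four or more. The first is the smooth rate and the last is the Lipschitz rate.

### 2.2 Smooth singular sets

Smoothness of $\Gamma$ allows observations to be pooled along it. The next lemma covers both kinks and jumps, with the convention $\delta^0=1$.

**Lemma 5.** *Let $k\ge0$ and $\beta>2k$. Let $f,\tilde f\in\mathcal G(k,\gamma)$ satisfy $\|f-\tilde f\|_{\mathcal S}\le\varepsilon=h^{\beta+d/2}$, with $h$ sufficiently small. Fix $z_0\in\mathbb X$ and put $r=|f(z_0)-\tilde f(z_0)|$. Either $r\lesssim h^\beta$, or there is $\delta$ with $\operatorname{dist}(z_0,\Gamma)\le\delta\lesssim h$ such that*

$$r\lesssim\delta^{2k},\qquad r^2\,\delta\,\min\Big\{\delta^{1/\gamma},\,(r/\delta^{2k})^{1/(\beta-2k)}\Big\}^{d-1}\lesssim\varepsilon^2. \tag{2.3}$$

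*Proof.* See Appendix A.8. □

**Theorem 3.** *Let $d\ge2$, $1\le k<\beta$, $\gamma>1$ and $\gamma\ge\beta/2-k+1$. Under Assumption A,*

$$R_n(\mathcal G(k,\gamma))\asymp(\log n/n)^{1/(2+\kappa)},\qquad\kappa=\max\Big\{\frac d\beta,\ \frac{\gamma+d-1}{2k\gamma}\Big\},$$

*and $\hat f$ attains this rate. The upper bound holds for every $\gamma>1$.*

*Proof.* See Appendix A.9. □

The restriction on $\gamma$ is mild. Wherever the $k$th derivative actually jumps, the implicit function theorem already gives $\Gamma$ local smoothness $\beta-k+1$. If $\Gamma$ is as smooth as the branches, so that $\gamma=\beta$, then (1.1) is attainable exactly when $\beta\le(2k-1)d+1$.

For jumps, define $w_n(0)=1$ and, for $0<\delta\le\infty$,

$$w_n(\delta)=\min\Big[1,\ \max\Big\{\varepsilon_n^{\frac{2\beta}{2\beta+d}},\ \ \varepsilon_n\,\delta^{-\frac{\gamma+d-1}{2\gamma}},\ \ (\varepsilon_n^2/\delta)^{\frac{\beta}{2\beta+d-1}}\Big\}\Big].$$

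**Theorem 4.** *Let $d\ge2$, $\beta>0$ and $\gamma>1$. Under Assumption A, for every $f\in\mathcal G(0,\gamma)$, with probability at least $1-1/n$,*

$$|\hat f(z)-f(z)|\lesssim w_n(\operatorname{dist}(z,\Gamma))\quad\text{for all }z\in\mathbb X.$$

*Moreover, uniformly in $\delta\in(0,1]$,*

$$\inf_T\sup_{f\in\mathcal G(0,\gamma)}E\sup_{z\in\mathbb X:\ \operatorname{dist}(z,\Gamma)\ge\delta}|T(z)-f(z)|\asymp w_n(\delta).$$

*Proof.* See Appendix A.9. □

One estimator is therefore rate optimal at every distance from the jump. No estimator attains (1.1) at distances of smaller order than the usual bandwidth $\varepsilon_n^{2/(2\beta+d)}$, however large $\gamma$ is.

### 2.3 Kernel estimators on an interval

The doubling in Theorem 1 requires a nonlinear estimator.

**Proposition 1.** *Let $d=1$ and $1\le k<\beta$. Consider the densities in $\mathcal F(2,k)$ with one singular point. Over these densities and $z\in\mathbb X$, every estimator of the form $n^{-1}\sum_iK_n(z,X_i)$ has worst-case root mean squared error at least of order $n^{-k/(2k+1)}$.*

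*Proof.* See Appendix A.10. □

In the setting of Li (2015), a median supplies enough nonlinearity. Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$. Let $m_0$ be the standard kernel estimator with bandwidth $h$, and put

$$f^\pm_h(x)=\frac2{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big)I\big(\pm(X_i-x)\ge0\big),\qquad m_\pm=2f_h^\pm-f_{2h}^\pm.$$

On a known interval $[a,b]$, let $\check f=m_+$ within $2h$ of $a$, let $\check f=m_-$ within $2h$ of $b$, and let $\check f=\operatorname{median}(m_-,m_0,m_+)$ elsewhere. Medians of one-sided predictors are used in signal processing by Heinonen and Neuvo (1988).

**Proposition 2.** *Let Assumption A hold. Suppose that $f$ is continuous on $[a,b]$ and has a bounded second derivative there, except at finitely many unknown points. If $h\to0$ and $nh/\log n\to\infty$, then*

$$\sup_{[a,b]}|\check f-f|=O_p\Big(h^2+\sqrt{\log n/(nh)}\Big).$$

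*Proof.* See Appendix A.10. □

## 3 Conclusion

The cost of not knowing where a density is singular depends on how its branches meet. Two branches that agree below order $k\ge1$ can be estimated at the rate for smoothness $\min(\beta,2k)$, whatever the singular set. Further branches reduce this gain, and a smooth singular hypersurface increases it. Unknown jumps leave a boundary layer that no correction removes.

Two cases remain open. One is $M\ge3$ together with $k\ge2$. The other is the exact rate in Theorem 3 when $\gamma<\beta/2-k+1$, where I prove only the upper bound. The estimator (2.1) also takes the parameters of the class as given, and I make no claim about its computational cost. An explicit multivariate counterpart of $\check f$ would be useful.

## A Proofs

### A.1 Preliminaries

Throughout, $D=f-\tilde f$, and a tilde marks objects belonging to $\tilde f$. Since $|D|\le2L$ on $\mathbb U$, it suffices to prove Lemmas 2 and 4 for small $\varepsilon>0$.

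**Polynomials.** Let $T$ be a polynomial of bounded degree, $Q$ a cube of side $h$, and $E\subset Q$ a set with $|E|\ge\theta|Q|$. The Remez inequality (Brudnyi and Ganzburg, 1973) and equivalence of norms give

$$h^{|\nu|}\sup_Q|\partial^\nu T|\le C_\theta\sup_E|T|. \tag{A.1}$$

This has two consequences.

**(P1)** Every subcube of $Q$ with side $\asymp h$ contains a further cube of side $\asymp h$ on which $|T|\gtrsim\sup_Q|T|$. To find it, take a small cube at a maximum point of $|T|$ in the subcube.

**(P2)** Cut $Q$ into $N^d$ equal cubes. The fraction that contain a zero of $T$ tends to zero as $N\to\infty$, uniformly in $T\not\equiv0$. Indeed, $|T|\lesssim N^{-1}\sup_Q|T|$ on their union.

Now let $\|G\|_\beta\lesssim1$ and fix $z_0$ and $h$. Call $G$ *negligible* if $|\partial^\nu G(z_0)|\lesssim h^{\beta-|\nu|}$ for $|\nu|\le m$. Taylor's formula then gives $|\partial^\nu G|\lesssim H^{\beta-|\nu|}$ within distance $O(H)$ of $z_0$, for every $H\ge h$.

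**(P3)** If $|G|\lesssim h^\beta$ on a set of measure $\gtrsim h^d$ within distance $O(h)$ of $z_0$, then $G$ is negligible. This is (A.1) applied to the Taylor polynomial of $G$.

**(P4)** Suppose that $\|D\|_{\mathcal S}\le h^{\beta+d/2}$ and that $|D-G|\lesssim h^\beta$ on a cube of side $\asymp h$ in $\mathbb U$. Then $|G|\lesssim h^\beta$ on that cube. Indeed, by (P1) the Taylor polynomial of $G$ has constant sign and is comparable to its supremum on a subcube $S$. The mean of $D$ over $S$ is $O(h^\beta)$.

**(P5)** Let $z_0$ lie on a segment with direction $e$ and length $\delta\lesssim h$. Suppose that $|\partial_e^iG|\lesssim h^{\beta-i}$ at both ends for all $i<k$. Then

$$|G(z_0)|\lesssim\begin{cases}h^\beta,&\beta\le2k,\\ h^\beta+\delta^{2k}\max|\partial_e^{2k}G|,&\beta>2k,\end{cases}$$

where the maximum is over the segment.

This is trivial if $k=0$ or $\delta=0$. Otherwise, a two-point Hermite interpolant of degree $2k-1$ with such data is $O(\sum_{i<k}\delta^ih^{\beta-i})=O(h^\beta)$ on the segment. For $\beta>2k$, add the classical interpolation remainder. For $\beta\le2k$, the Taylor polynomial of $G$ has degree at most $2k-1$, satisfies the same endpoint bounds, and equals its own interpolant.

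**Lower bounds.** Put $c_0=\min\{1,1/(4|\mathbb U|)\}$. Extend any function on $\mathbb U$ with values in $[c_0/2,2c_0]$ to a density by making it constant on a fixed set of volume one outside $\mathbb U$. For two such functions $f_0$ and $f_0+u$, the Kullback–Leibler divergence is $O(\int_{\mathbb U}u^2)$. The two-point and Fano bounds (Tsybakov, 2009, Theorems 2.2 and 2.5) therefore give the following.

**(LB)** Let $f_0,f_0+u_1,\dots,f_0+u_N$ be such functions. Suppose that $|u_i(z_i)|\ge r$, that $u_{i'}(z_i)=0$ for $i'\ne i$, and that $n\int u_i^2\le c'\log(N+1)$ for a small enough constant $c'$. Then every estimator $T$ has $E\max_i|T(z_i)-f(z_i)|\gtrsim r$ for one of these densities $f$.

Each construction below has a small amplitude constant $c$. It is chosen to meet the range condition, the bound involving $c'$, and the norm bound $L$.

### A.2 Proof of Lemma 1

Let $P$ be the law of $X_1$, and let $\Pi$ be the shatter coefficient of $\mathcal S_0$ on $2n$ points. The relative deviation inequalities (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1) state that each of

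$$\sup_S\frac{P(S)-P_n(S)}{\sqrt{P(S)}},\qquad\sup_S\frac{P_n(S)-P(S)}{\sqrt{P_n(S)}}$$

is at most $2\sqrt{\log(4\Pi/\alpha)/n}$ with probability at least $1-\alpha$.

A slab is defined by $2d$ polynomial inequalities of bounded degree, so $\log\Pi\lesssim\log n$. Taking $\alpha=1/(2n)$ gives $\Delta_n(f)\lesssim\varepsilon_n$ with probability at least $1-1/n$. On this event, $\Delta_n(\hat f)\le\Delta_n(f)+1/n\lesssim\varepsilon_n$. Both densities are at most $L$ on $\mathbb U$, so

$$\Big|\int_S(\hat f-f)\Big|\le2\sqrt{L|S|}\,\big[\Delta_n(f)+\Delta_n(\hat f)\big]$$

for $S\in\mathcal S_0$. The bound extends to $\mathcal S$ by approximation. □

The exceptional event contributes at most $2L/n$ to each expected loss below.

### A.3 Proof of Lemma 2

Since $\|\cdot\|_s\lesssim\|\cdot\|_\beta$, assume $\beta=s\le2k$. Define $h$ by $\varepsilon=h^{\beta+d/2}$. Fix $z_0\in\mathbb X$, let $B$ be the ball of radius $h$ about it, and let $Q$ be a circumscribed cube. Put $g=F_1-F_2$ and $\tilde g=\tilde F_1-\tilde F_2$. The aim is to show $|D(z_0)|\lesssim h^\beta$.

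*Step 1: $|D|\lesssim h^\beta$ on $B$ outside a set of measure at most $|B|/100$.*

Let $T$ and $\tilde T$ be the Taylor polynomials of $g$ and $\tilde g$ at $z_0$. Choose $\eta\asymp h^\beta$ that bounds both remainders on $Q$ and makes $(T^2-4\eta^2)(\tilde T^2-4\eta^2)$ a nonzero polynomial. By (P2), there is a constant $N$ such that the cubes of side $2h/N$ on which this polynomial has a zero have total measure at most $|B|/100$.

On any other cube there are two possibilities. If $|T|<2\eta$ throughout, then $|f-F_1|\le3\eta$. If $|T|>2\eta$ throughout, then $g$ has no zero, so the cube misses $\Gamma$ and $f$ equals a single branch on it. The same holds for $\tilde f$. Hence $D=F_i-\tilde F_{i'}+O(h^\beta)$ on the cube for some $i,i'$, and (P4) proves the claim.

*Step 2: choice of labels.*

Label the branches so that $z_0\in A_1$. Suppose that $|A_1\cap B|<|B|/2$. Then $A_2\cap B$ contains a pair of points $z_0\pm v$, and the segments from $z_0$ to both of them meet $\Gamma$. By (P5), $|g(z_0)|\lesssim h^\beta$. In this case, exchange the labels.

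Do the same for $\tilde f$. Now $A_1$ and $\tilde A_1$ each cover at least half of $B$, and

$$D(z_0)=F_1(z_0)-\tilde F_1(z_0)+O(h^\beta).$$

*Step 3: comparison of the branches.*

Put $E_{ii'}=B\cap A_i\cap\tilde A_{i'}$. By Step 1 and (P3), $F_i-\tilde F_{i'}$ is negligible whenever $|E_{ii'}|\ge|B|/50$. If this applies to $E_{11}$, the proof is complete.

Otherwise, $E_{12}$ and $E_{21}$ each have measure at least $0.48|B|$. Then $F_1-\tilde F_2$ and $F_2-\tilde F_1$ are negligible, and so is $g+\tilde g$. Since $F_1-\tilde F_1=g+(F_2-\tilde F_1)$, it remains to show $|g(z_0)|\lesssim h^\beta$.

If either pair of labels was exchanged, this follows from Step 2. If neither was, then $z_0\in E_{11}$. The set $B\setminus E_{11}$ covers more than half of $B$, so it contains a pair $z_0\pm v$. Hence $z_0$ lies on a segment in $B$ with both ends in $\Gamma\cup\tilde\Gamma$. At each end, the derivatives of order less than $k$ vanish for $g$ or for $\tilde g$. As $g+\tilde g$ is negligible, (P5) applies to $g$ and gives the bound. □

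### A.4 Proof of Theorem 1

Lemmas 1 and 2 give the upper bound.

For the lower bound, take $f_0=c_0$ and $\delta=\varepsilon_n^{2/(2s+d)}$. Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le\chi(0)=1$. Let the $u_i$ be $N\asymp\delta^{-d}$ disjointly supported translates of

$$c\,\delta^\beta\chi(z/\delta)\quad\text{if }\beta\le2k,\qquad c\,(\delta^2-|z|^2)_+^k\quad\text{if }\beta>2k.$$

In the first case one branch suffices. In the second, the branches are $c_0$ and a polynomial with bounded coefficients, and they agree below order $k$ on a sphere. Each $u_i$ has height $c\delta^s$ and $\int u_i^2\lesssim c^2\varepsilon_n^2$, while $\log N\asymp\log n$. So (LB) applies.

For the last statement, take $\delta=n^{-1/(4k+1)}$ and the two functions

$$c_0+c\,(z^2-\delta^2)^k\,I(z\ge\pm\delta).$$

Each has one singular point. They differ by $c\delta^{2k}$ at zero, and their squared $L^2$ distance is $O(c^2/n)$. Apply (LB) with $N=1$. □

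### A.5 Proof of Lemma 3

Put $W=u-\tilde u$. By scaling, it suffices to bound $|W(0)|$ when $|W|\le1$ on the annulus.

Identify $\mathbb R^q$ with the hyperplane $t=1$ in $\mathbb R^q\times\mathbb R$, and extend all the affine functions linearly. This extends $u$, $\tilde u$ and $W$ to continuous, positively homogeneous functions. Thus

$$|W(x,t)|\le t\quad\text{when }t/8\le|x|\le t/2. \tag{A.2}$$

The $q+1$ linear functions defining $u$ take a common value at some unit vector $V\in\mathbb R^{q+1}$, since this imposes only $q$ linear equations. Hence $u(p+aV)-u(p)$ is linear in $a$ and independent of $p$. Choose $\tilde V$ likewise for $\tilde u$, with its sign such that $\langle V,\tilde V\rangle\ge0$.

Let $Z=(z,1)$, where $|z|\le1/10$ and $Z\notin\operatorname{span}(V,\tilde V)$. Since $q\ge2$, such $z$ exist arbitrarily close to zero, so it suffices to bound $W(Z)$. Put $p(a,b)=Z+aV+b\tilde V$. By the choice of $V$ and $\tilde V$, there are functions $A$ and $B$ with

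$$W(p(a,b))=A(a)+B(b). \tag{A.3}$$

Let $\mathcal C=\{(x,t):|x|\le t/4\}$ and $\mathcal K=\{(a,b):p(a,b)\in\mathcal C\}$. The set $\mathcal K$ is closed and convex, with the origin in its interior.

I claim that one of the quadrants $\{a,b\ge0\}$ and $\{a,b\le0\}$ meets $\mathcal K$ only within the disc of radius 10. Otherwise, the two quadrants yield vectors $Y$ and $Y'$ of the form $aV+b\tilde V$ such that

$$|Y|,|Y'|\ge10,\qquad\langle Y,Y'\rangle\le0,\qquad Z+Y,\ Z+Y'\in\mathcal C.$$

Two vectors in $\mathcal C$ form an angle below $30^\circ$, and adding $Z$ turns each of $Y$ and $Y'$ by less than $6^\circ$. This contradicts $\langle Y,Y'\rangle\le0$.

In that quadrant, $\partial\mathcal K$ is a convex arc of length at most $20\pi$, running from a point $(a_0,0)$ to a point with $a=0$. Along it, $p(a,b)\in\partial\mathcal C\setminus\{0\}$. The last coordinate of $p(a,b)$ is therefore at most 16 and has a positive minimum on the arc.

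Starting from $(a_0,b_0)=(a_0,0)$, let $t_i$ be the last coordinate of $p(a_i,b_i)$. Obtain $(a_{i+1},b_{i+1})$ by moving a length $t_i/100$ along the arc, stopping at its end. The end is reached in finitely many steps, and the $t_i$ used in these steps sum to at most $2000\pi+16$.

The point $p(a_{i+1},b_i)$ is within $t_i/100$ of $p(a_i,b_i)\in\partial\mathcal C$, so (A.2) applies to both points. By (A.3),

$$|A(a_{i+1})-A(a_i)|\le3t_i.$$

Summing bounds $|A(0)-A(a_0)|$ by an absolute constant. Finally,

$$W(Z)=W(p(a_0,0))+A(0)-A(a_0),$$

and the first term is at most 16 in absolute value. □

### A.6 Proof of Lemma 4

*Step 1: $f$ is Lipschitz.*

Parametrize a segment in $\mathbb U$ by $[0,1]$ and put $t_0=0$. Given $t_a<1$, some branch equals $f$ along a sequence decreasing strictly to $t_a$, and hence also at $t_a$. Let $t_{a+1}$ be the last time at which this branch equals $f$. No branch is used twice. This cuts $[0,1]$ into at most $M$ intervals, each with a branch that agrees with $f$ at both of its ends. Summing increments shows that $f$ has Lipschitz constant $O(1)$.

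*Step 2: approximation by a max-min combination.*

This is an approximate version of the representation of Ovchinnikov (2002). Suppose that $|F_i-l_i|\le\eta$ on a cube $Q\subset\mathbb U$, with each $l_i$ affine. I claim that for any $z',z\in Q$, some $i$ satisfies

$$l_i(z')\le f(z')+5M\eta,\qquad l_i(z)\ge f(z)-5M\eta. \tag{A.4}$$

Apply Step 1 to the segment from $z'$ to $z$. Shift the corresponding $l_i$ by at most $2M\eta$ so that they form a continuous piecewise affine function. Subtract its chord, so that it vanishes at 0 and 1. If the first piece has nonnegative slope, choose it. Otherwise, choose the piece along which the function first returns to zero. The affine extension of the chosen piece is nonpositive at 0 and nonnegative at 1. This gives (A.4).

Now put

$$I(z)=\{i:l_i(z)\ge f(z)-5M\eta\},\qquad u=\max_{z\in Q}\ \min_{i\in I(z)}l_i.$$

Only finitely many sets $I(z)$ occur. The definition gives $u\ge f-5M\eta$ on $Q$, and (A.4) gives $u\le f+5M\eta$.

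*Step 3: reduction.*

Fix $z_0\in\mathbb X$ with $r=|D(z_0)|>0$, and put $s=\min(\beta,2)$. The case $M=2$ is Lemma 2. If $M\ge d+2$, Step 1 gives $|D|\ge r/2$ on a cube of side $\asymp r$. Then $r^{2+d}\lesssim\varepsilon^2$, as required.

It remains to treat $2\le q:=M-1\le d$, for which $j=q-1$. Let $Q$ be the cube with center $z_0$ and half-side $h=(\theta r)^{1/s}$, where $\theta$ is a small constant. Apply Step 2 to the affine Taylor approximations of the branches of $f$ and $\tilde f$. This gives $W=u-\tilde u$ with $|W-D|\lesssim\theta r$ on $Q$. Put $c_1=1/(4C_*)$, where $C_*\ge1$, and choose $\theta$ so that $|W-D|\le c_1r/2$.

Rescale $Q$ to $[-1,1]^d$. The function $W$ is affine on each set where the orderings of both families of affine functions are fixed. Hence

$$E=\{z\in Q:|W(z)|\ge c_1r\}$$

is a union of at most $N_0=2(M!)^2$ convex polytopes.

*Step 4: one polytope is wide in $d-j$ directions.*

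I claim that, for a small constant $\tau>0$, some polytope is not contained in the $\tau$-neighborhood of any affine subspace of dimension $d-q$.

Suppose instead that each polytope lies in such a neighborhood. Let $H_1,H_2,\dots$ be the direction spaces of these subspaces. There are a constant $c_2>0$ and a $q$-dimensional linear subspace $H$ with

$$\operatorname{dist}(v,H_i)\ge c_2|v|\quad\text{for all }v\in H\text{ and all }i.$$

Indeed, for a uniformly random $H$, the probability of failure for one $i$ does not depend on $H_i$ and tends to zero with $c_2$.

Each polytope then meets $H$ in a set of diameter at most $2\tau/c_2$. Consider the $N_0+1$ separated annuli

$$\{z\in H:8^{-i-1}\le|z|\le8^{-i}/2\},\qquad0\le i\le N_0.$$

For small $\tau$, each polytope meets at most one of them, so some annulus misses $E$. Lemma 3, rescaled and applied on $H$, gives $|W(0)|\le C_*c_1r=r/4$. But $|W(0)|\ge r/2$. This proves the claim.

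*Step 5: conclusion.*

In that polytope, choose $d-q+2$ points successively, each at distance more than $\tau$ from the affine span of its predecessors. Their simplex has bounded diameter, so it contains a cube of dimension $d-q+1=d-j$ with side $\asymp1$.

In the original scale, this cube has side $\asymp r^{1/s}$, and $|D|\ge c_1r/2$ on it. Thicken it by a small multiple of $r$ in the $j$ orthogonal directions. By Step 1, this gives a box $S\subset\mathbb U$ with $|S|\asymp r^\kappa$ on which $|D|\ge c_1r/4$. By continuity, $D$ has constant sign on $S$. Therefore $r^{1+\kappa/2}\lesssim\varepsilon$. □

### A.7 Proof of Theorem 2

Lemmas 1 and 4 give the upper bound.

For the lower bound, put $s=\min(\beta,2)$ and $r=\varepsilon_n^{2/(2+\kappa)}$. Write $z=(x,y)\in\mathbb R^j\times\mathbb R^{d-j}$ and define

$$u(z)=c\,\max\Big\{0,\ r-|y|^s+\min\big(x_1,\dots,x_j,-x_1-\dots-x_j\big)\Big\},$$

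where the minimum is zero if $j=0$. This function is continuous and has $j+2\le M$ branches, each with $\beta$-norm $O(c)$. Its height is $cr$. On its support, $|x|\lesssim r$ and $|y|\le r^{1/s}$, so $\int u^2\lesssim c^2r^{2+\kappa}=c^2\varepsilon_n^2$. Apply (LB) to $f_0=c_0$ and $N\asymp r^{-d/s}$ disjointly supported translates of $u$. □

### A.8 Proof of Lemma 5

Let $B$ be the ball of radius $h$ about $z_0$. Suppose that $\Gamma$ or $\tilde\Gamma$ misses $B$. By Assumption C, the two branches used at $z_0$ are then both used throughout some cube of side $\asymp h$ in $B$. So (P4) and (P3) give $r\lesssim h^\beta$. From now on, assume that both sets meet $B$.

*Step 1: common coordinates.*

Choose orthonormal coordinates $(x,y)$ centered at $z_0$ in which both $|\partial_y\psi(z_0)|$ and $|\partial_y\tilde\psi(z_0)|$ are bounded below. By the implicit function theorem, in a cylinder of fixed size, $\Gamma$ and $\tilde\Gamma$ are the graphs of functions $\varphi$ and $\tilde\varphi$ with bounded $\gamma$-norms. Also $|\varphi(0)|,|\tilde\varphi(0)|\lesssim h$.

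Write $F_\pm$ and $\tilde F_\pm$ for the branches above and below these graphs. Put $g=F_+-F_-$ and $\tilde g=\tilde F_+-\tilde F_-$. The region above both graphs contains a cube of side $\asymp h$ within distance $O(h)$ of $z_0$, and so does the region below both. By (P4) and (P3),

$$F_+-\tilde F_+,\quad F_--\tilde F_-\quad\text{and}\quad g-\tilde g\quad\text{are negligible.} \tag{A.5}$$

Suppose that $r\ge C_0h^\beta$, where the large constant $C_0$ will be chosen last. By (A.5), zero lies between $\varphi(0)$ and $\tilde\varphi(0)$, and $|g(z_0)|\ge r/2$. Put $\delta=|\varphi(0)-\tilde\varphi(0)|$, so that $\operatorname{dist}(z_0,\Gamma)\le\delta\lesssim h$.

If $\delta=0$, then $g(z_0)\ne0$ forces $k=0$, and (2.3) is trivial. So let $\delta>0$. By (A.5) and (P5), there is $y_1$ between $\varphi(0)$ and $\tilde\varphi(0)$ such that

$$\Lambda:=|\partial_y^{2k}g(0,y_1)|\gtrsim r/\delta^{2k}. \tag{A.6}$$

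Since $\Lambda\lesssim1$, this proves the first inequality in (2.3).

*Step 2: a slab between the graphs.*

For a small constant $\theta$, put

$$H=\theta\Lambda^{1/(\beta-2k)},\qquad\sigma=\min(\theta\delta^{1/\gamma},H).$$

By (A.6), $\Lambda\gtrsim C_0h^{\beta-2k}$. So once $\theta$ is fixed, a large $C_0$ ensures $H\ge h$.

Let $p$ and $\tilde p$ be the Taylor polynomials of $\varphi$ and $\tilde\varphi$ at zero. Their errors on $[-\sigma,\sigma]^{d-1}$ are $O(\theta^\gamma\delta)$. Let $T$ be the Taylor polynomial of $\partial_y^{2k}g$ at $(0,y_1)$.

Strictly between the graphs, $D$ equals $g$ or $-g$ plus a negligible function, according to which graph is higher. Such points with $x\in[-\sigma,\sigma]^{d-1}$ are within distance $O(H)$ of $z_0$. At these points, therefore,

$$\partial_y^{2k}D=\pm T+O(\theta^{\beta-2k}\Lambda). \tag{A.7}$$

On $[-\sigma,\sigma]^{d-1}\times[0,1]$, consider the two polynomials in $(x,t)$

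$$\frac{\tilde p(x)-p(x)}{\delta},\qquad\frac{T\big(x,\ p(x)+t(\tilde p(x)-p(x))\big)}{\Lambda}.$$

Each has bounded degree and takes the absolute value one somewhere. Rescale $x$ by $\sigma$ and apply (P1) twice. This gives a cube $R$ of side $\asymp\sigma$ and an interval $J\subset[1/3,2/3]$ of length $\asymp1$, such that both polynomials have absolute value at least $c_3$ on $R\times J$. The constant $c_3>0$ does not depend on $\theta$.

Now fix $\theta$ small relative to $c_3$. The connected set

$$\Omega=\{(x,\ p(x)+t(\tilde p(x)-p(x))):x\in R,\ t\in J\}$$

then lies strictly between the graphs. By (A.7), $\partial_y^{2k}D$ has constant sign and absolute value at least $c_3\Lambda/2$ on $\Omega$.

*Step 3: a finite difference.*

Let $t_0$ be the midpoint of $J$ and put $p_0=p+t_0(\tilde p-p)$. For some $\eta\asymp\delta$, the set $\Omega$ contains the slabs

$$S_i=\{(x,y):x\in R,\ |y-p_0(x)-i\eta|\le\eta\},\qquad0\le i\le2k.$$

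The mean value formula for finite differences gives

$$|S_0|\,\eta^{2k}\Lambda\lesssim\Big|\sum_{i=0}^{2k}(-1)^i\binom{2k}i\int_{S_i}D\Big|\lesssim\varepsilon|S_0|^{1/2}.$$

Since $|S_0|\asymp\delta\sigma^{d-1}$, this and (A.6) prove the second inequality in (2.3). □

### A.9 Proofs of Theorems 3 and 4

*Upper bound in Theorem 3.* If $\beta\le2k$, then $\kappa=d/\beta$, and Lemmas 1 and 2 apply. Otherwise, use Lemmas 1 and 5 with $\varepsilon\asymp\varepsilon_n$. The alternative $r\lesssim h^\beta$ gives the required bound. In the other alternative we may assume $r\ge h^\beta$, so that

$$r^{1/(2k)}\lesssim\delta\lesssim r^{1/\beta}.$$

On this range, $\delta^{1+(d-1)/\gamma}\gtrsim r^\kappa$. The expression $\delta(r/\delta^{2k})^{(d-1)/(\beta-2k)}$ is a power of $\delta$, with values $r^{1/(2k)}$ and $r^{d/\beta}$ at the two ends of the range. Hence it is also $\gtrsim r^\kappa$. So (2.3) gives $r^{2+\kappa}\lesssim\varepsilon_n^2$.

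*Upper bound in Theorem 4.* For $k=0$, (2.3) reads

$$r\lesssim1,\qquad r^2\delta\min(\delta^{1/\gamma},r^{1/\beta})^{d-1}\lesssim\varepsilon_n^2.$$

Solving gives $r\lesssim w_n(\delta)\le w_n(\operatorname{dist}(z_0,\Gamma))$.

*Lower bounds.* Take $\psi\equiv1$ and the smooth bumps of Appendix A.4, with width $h_n=\varepsilon_n^{2/(2\beta+d)}$. This gives the lower bound $h_n^\beta$ in both theorems. It settles Theorem 4 for $\delta\ge h_n$, where $w_n(\delta)=h_n^\beta$.

For the remaining bounds, let $\delta$ be small and put $\sigma=C_1\delta^{1/\gamma}$. Choose $N\asymp\sigma^{-(d-1)}$ points $z_i=(x_i,0)$ with $|x_i|\le1/2$ and spacing at least $3\sigma$. Put

$$\varphi_i(x)=2\delta\chi((x-x_i)/\sigma),\qquad\Phi=\sum_i\varphi_i,$$

with $\chi$ a bump as in Appendix A.4. For large $C_1$, every sum $\sum_i\pm\varphi_i$ has $\gamma$-norm and Lipschitz constant at most one, and $2\delta\le\sigma$.

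For a function $g$ chosen below, define

$$f_0=c_0+c\,g\,I(y\ge\Phi),\qquad f_i=c_0+c\,g\,I(y\ge\Phi-2\varphi_i).$$

Assumption C holds for all these functions, and every $z_i$ is at distance at least $\delta$ from each singular set. Moreover,

$$u_i=f_i-f_0=c\,g\,I(-\varphi_i\le y<\varphi_i).$$

In both applications, $\delta$ is at most a negative power of $n$. Since $d\ge2$, this gives $\log N\gtrsim\log n$.

For Theorem 3, let $\zeta$ be a smooth, compactly supported function equal to one on $[-1,1]$. Take

$$g=\big(y^2-\zeta(y/\sigma)\Phi(x)^2\big)^k.$$

This is the $k$th power of a smooth function that vanishes on every singular set, so the matching condition holds.

The function $g-y^{2k}$ is a sum over $1\le l\le k$ of $\delta^{2l}\sigma^{2k-2l}$ times functions of $z/\sigma$ with bounded derivatives of every order. Its $\beta$-norm is therefore $O(\delta^2\sigma^{2k-2-\beta})$. This is $O(1)$ because $\gamma\ge\beta/2-k+1$.

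Finally, $|u_i(z_i)|\asymp c\delta^{2k}$ and $\int u_i^2\lesssim c^2\delta^{4k+1+(d-1)/\gamma}$. Choose $\delta$ so that $\delta^{4k+1+(d-1)/\gamma}=\varepsilon_n^2$. Then (LB) gives the lower bound corresponding to the second term of $\kappa$.

For Theorem 4, let $\delta<h_n$. It suffices to obtain the lower bound $r$, where $r$ is the largest number in $(0,1]$ with

$$r^2\delta\min(\delta^{1/\gamma},r^{1/\beta})^{d-1}\le\varepsilon_n^2,$$

because $w_n(\delta)=\max(h_n^\beta,r)$. If $r^{1/\beta}\ge\delta^{1/\gamma}$, take $g\equiv r$. Otherwise, take $g=r\sum_i\chi((z-z_i)/r^{1/\beta})$, with $\chi$ now a bump on $\mathbb R^d$. In both cases, $\|g\|_\beta\lesssim1$, $u_i(z_i)=cr$ and $\int u_i^2\lesssim c^2\varepsilon_n^2$. So (LB) completes the proof. □

### A.10 Proofs of Propositions 1 and 2

*Proposition 1.* Put $\delta=n^{-1/(2k+1)}$. For $0\le i\le k+1$, let $f_i=c_0+c(z-i\delta)_+^k$ on $\mathbb U$, extended to a density as in Appendix A.1. Put

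$$v=\sum_i(-1)^i\binom{k+1}if_i.$$

On $\mathbb U$, $v$ is supported in $[0,(k+1)\delta]$ and is $O(\delta^k)$. Also $v(\delta)=c\delta^k$, $\int v=0$ and $\int v^2/f_0\lesssim1/n$.

Suppose that the root mean squared error at $z=\delta$ is at most $\rho$ under every $f_i$. The bias bounds give

$$\Big|\int K_n(\delta,\cdot)\,v-v(\delta)\Big|\lesssim\rho.$$

Under $f_0$, the variance of $K_n(\delta,X_1)$ is at most $n\rho^2$. The Cauchy–Schwarz inequality then gives $|\int K_n(\delta,\cdot)\,v|\lesssim\rho$. Hence $\rho\gtrsim\delta^k$. □

*Proposition 2.* The inequalities in Appendix A.2, applied to intervals $S\subset[a,b]$, give $|P_n(S)-P(S)|=O_p(\varepsilon_n\sqrt h+\varepsilon_n^2)$, uniformly over $|S|\le4h$. Each kernel used is an integral of indicators of such intervals against a signed measure of total variation $O(1/h)$. So the stochastic errors of $m_0$ and $m_\pm$ are uniformly $O_p(\varepsilon_n/\sqrt h)$ wherever they are used. The median is 1-Lipschitz in the maximum norm, so it remains to consider the means. These are

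$$Em_0(x)=\int_0^1K(t)[f(x+ht)+f(x-ht)]\,dt,$$

$$Em_\pm(x)=2\int_0^1K(t)[2f(x\pm ht)-f(x\pm2ht)]\,dt.$$

All three reproduce affine functions. For small $h$, the one-sided windows used near $a$ and $b$ contain no kink, so the bias there is $O(h^2)$.

Elsewhere, $[x-2h,x+2h]$ contains at most one kink $\tau$. On this window, $f$ is an affine function plus $\lambda|\cdot-\tau|+O(h^2)$, with $\lambda=0$ if there is no kink. Suppose that $\lambda\ge0$; the other case is symmetric. Convexity gives

$$Em_0(x)\ge f(x)-O(h^2),\qquad Em_\pm(x)\le f(x)+O(h^2).$$

One of the two one-sided windows has no kink in its interior, and its mean is $f(x)+O(h^2)$. So two of the three means are at least $f(x)-O(h^2)$, and two are at most $f(x)+O(h^2)$. Their median is therefore $f(x)+O(h^2)$, uniformly in $x$. □
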